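# Policy Gradient Methods with Bounded Memory: What It Costs to Beat REINFORCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned value functions are widely believed to be necessary for fast policy gradient learning. We ask what any algorithm can achieve if it lacks the memory to store one. We consider finite episodic tasks, with any differentiable policy, whose return is a small trajectory-dependent term plus an unknown linear function of $d$ Gaussian features drawn afresh in each episode. Our main result is that, for large $d$ and large samples, no on-policy gradient estimator with $o(d)$ bits of memory improves on the worst-case mean-squared error of REINFORCE by any fixed fraction. With more storage (up to order $d^2$ bits, counting bits extracted from the current features), each further bit per feature divides the attainable error by four, up to a factor logarithmic in the total gain. An actor–critic method attains this rate, and a similar law holds for smooth nonlinear value functions that satisfy a rank condition. We also give a task that an actor–critic method solves in polynomially many episodes, but on which every algorithm with a small enough constant fraction of its memory needs exponentially many. Finally, we show that the same variance reduction is possible while learning almost nothing about the value function.

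&nbsp;

Policy gradient methods divide into those that learn a value function and those that do not. Williams's (1992) REINFORCE algorithm needs no more storage than the policy itself, but its gradient estimates are noisy. Actor–critic methods reduce the noise with a second approximator, which may be far larger than the policy. When Sutton, McAllester, Singh and Mansour (2000) proved the policy gradient theorem, they suggested that such a learned value function is essential to rapid learning. The question remains a practical one, because the memory taken by the critic is one reason for dropping it when training language models (Shao et al., 2024; Wei et al., 2026).

There is reason to doubt that much memory is needed. Sutton et al. showed that a *compatible* critic, with only as many weights as the policy, gives the exact gradient. They also showed that the rest of the value function, a baseline depending on the state alone, affects only the variance. Neither the gradient nor the optimal policy depends on it. One might therefore hope that some small algorithm could remove its noise without paying to represent it.

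In this paper we prove that this is impossible. On the tasks defined in Section 1, a learner of size $M$ bits can do no better than if a $d$-weight baseline were irreducible noise of variance roughly

$$4^{-M/d}. \tag{1}$$

Unlimited computation does not help, nor does an advantage function that is exactly compatible. For $M=o(d)$ we obtain the exact constant, and it is that of REINFORCE.

Greensmith, Bartlett and Baxter (2004) analyzed the variance of particular baseline and critic methods. Huang and Jiang (2020) gave a Cramér–Rao bound for the policy gradient, and Paczolay et al. (2026) and Cesani, Papini and Restelli (2026) gave sample-complexity lower bounds for policy optimization. These bounds place no limit on memory, so they cannot say whether a critic is worth storing.

Our model of memory follows Raz (2016). The closest memory bounds we know are those of Sharan, Sidford and Valiant (2019) and OpenAI (2026) for nearly or exactly noiseless Gaussian regression. The latter shows that recovering all $d$ weights to accuracy $\epsilon$ with $O(d^2)$ bits takes $\Omega(d\log(1/\epsilon))$ samples. Our learner is never asked for the weights, and our bounds grow as a power of $1/\epsilon$. Barnes, Han and Özgür (2020) bound the Fisher information of a quantized sample using the score of the unquantized one, which does not exist in our noiseless setting. Our substitute is a smoothness property of inner products over large sets, in the spirit of Chakrabarti and Regev (2012) and Rao and Yehudayoff (2022). We derive it from Beckner's (1975) inequality.

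## 1 Bounded-Memory Theorem

Fix an episodic task with a finite set $\mathcal T$ of state–action trajectories $\tau$, and a differentiable policy $\pi$ with parameter $\theta\in\mathbb R^l$. Each episode also begins with an independently drawn *context* $x$. The context is observed, but it affects neither the dynamics nor $\pi$. The return, paid at the end of the episode, is

$$R=v_w(x)+r(\tau), \tag{2}$$

where $w$ and $r$ are unknown. This is an MDP whose state comprises the context and the history. Except in Theorem 4 we take

$$x\sim N(0,I_d),\qquad v_w(x)=w^Tx,\qquad |w|\le 1,\qquad d>20 .$$

The term $v_w$ is part of the value of every state and cancels from every advantage. Let $\rho$ be the expected return, and put

$$\psi(\tau)=\sum_t \frac{\partial\log\pi(s_t,a_t)}{\partial\theta},\qquad F=E_\pi[\psi\psi^T].$$

We assume $F\ne0$. Then $E_\pi\psi=0$ and $\nabla\rho=E_\pi[\psi r]$, whatever $w$ may be.

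A *learner* carries a memory $z$ of $m$ bits between episodes. After each episode it writes a *note* $y$ of $m'$ bits as a function of $(z,x,\tau,R)$. It then forms its next memory as a function of $(z,y,\tau,R)$. These functions are arbitrary measurable ones. They may be independently randomized, and may depend on the episode number, the dynamics and the policy. The output is a possibly randomized function of the final memory.

The learner's *size* is $M=m+m'$. Every algorithm that keeps $m$ bits between episodes has size at most $2m$, since its note can be its next memory. A learner is *on-policy* if it acts according to $\pi$. It is *unrestricted* if its actions may depend arbitrarily on $z$, $x$ and the trajectory so far.

Let $P_{w,r}$ be the distribution of the memory after $n$ episodes, and let $D^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We write $E_w$ for the average over $w$ uniform in the unit ball, and $C$ for absolute constants that may change from line to line.

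**Theorem 1 (Bounded Memory).** There are numbers $J(M)$, depending only on $M$ and $d$, such that for all $r,r'$ every on-policy learner of size $M$ satisfies

$$E_w D^2(P_{w,r},P_{w,r'})\le \frac n4\,J(M)\,E_\pi(r-r')^2, \tag{3}$$

and every unrestricted learner of size $M$ satisfies

$$E_w D^2(P_{w,r},P_{w,r'})\le \frac n4\,J(M+\log_2|\mathcal T|)\,\max_\tau\,(r-r')^2. \tag{4}$$

If $d\to\infty$ and $M/d\to0$, then $J(M)\le1+o(1)$. In general,

$$J(M)\le C\beta\,4^{\frac{\beta}{\beta-1}\frac Md}\qquad\text{for every }5\le\beta<d/2. \tag{5}$$

**Proof:** See the appendix.

Taking $\beta=5+M/d$ gives $J(M)\le C(1+M/d)\,4^{M/d}$ for $M\le d^2/4$. Inequality (3) is the bound one would obtain for unlimited memory if $v_w(x)$ were replaced by Gaussian noise of variance $1/J(M)$. This is the meaning of (1). The returns themselves contain no noise: a learner that knew $w$ could read $r(\tau)$ from a single episode.

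## 2 Policy Gradient with Bounded Memory

We now consider estimating $\nabla\rho$ at a fixed $\theta$. Suppose that $|r|\le\epsilon\le1$, so that the choice of actions explains only a small part of the variation in return. REINFORCE averages $\psi R$ over $n$ episodes. Its mean-squared error is at most

$$(1+\epsilon^2)\,\frac{\operatorname{tr}F}{n}. \tag{6}$$

**Theorem 2 (Optimality of REINFORCE).** There is a constant $\kappa$, depending only on the dynamics and the policy, such that the estimate $\hat G$ of any on-policy learner of size $M$ satisfies

$$\sup_{|w|\le1,\ |r|\le\epsilon}E|\hat G-\nabla\rho|^2\ \ge\ \frac{\operatorname{tr}F}{nJ(M)+\kappa/\epsilon^2}. \tag{7}$$

In particular, fix the task and policy, and let $d\to\infty$, $M/d\to0$, $\epsilon\to0$ and $n\epsilon^2\to\infty$. Then the right side of (7) is at least $1-o(1)$ times (6).

**Proof:** We use a finite-difference form of the van Trees argument (see Gill and Levit, 1995). Rotate the coordinates so that $F$ is diagonal, and discard those with $F_{ii}=0$. For the rewards $r_\lambda=\lambda^T\psi$, the gradient has coordinates $F_{ii}\lambda_i$.

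Draw $w$ uniformly. Draw the $\lambda_i$ independently from a density on $[-b,b]$ with Fisher information $I_0\le C/b^2$, where $b=\epsilon/\max_\tau\|\psi(\tau)\|_1$. Then $|r_\lambda|\le\epsilon$. By Jensen's inequality we may take $\hat G$ to be a deterministic function of the final memory $z$.

Let $q$ be the square root of the joint density of $(\lambda,w,z)$, and let $q_h$ be $q$ with its argument $\lambda_i$ replaced by $\lambda_i+h$. With $T=\hat G_i/F_{ii}-\lambda_i$, the Cauchy–Schwarz inequality gives

$$h=\int T\,(q_h^2-q^2)\le\|q_h-q\|_2\,\big(2\sqrt{ET^2}+h\big).$$

The quantity $\|q_h-q\|_2^2$ is at most the squared distance $D^2$ between the prior and its shift, plus the largest value of $E_wD^2$ between the corresponding memory distributions. By (3) it is therefore at most $\frac{h^2}{4}(I_0+nJF_{ii})$. Letting $h\to0$ gives $ET^2\ge1/(I_0+nJF_{ii})$. Multiplying by $F_{ii}^2$ and summing over $i$ proves (7), with $\kappa=\epsilon^2I_0/\min_iF_{ii}$. Q.E.D.

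In these hard instances the advantage is $\lambda^T\partial\log\pi(s,a)/\partial\theta$, which is exactly the compatible form. Thus a compatible critic can be free of approximation error and still give no gain. The same holds for any other device whose storage is $o(d)$ bits.

For the upper bounds we need a convention on arithmetic. Suppose an average of $n$ terms estimates a number in $[-A,A]$. Enlarge $A$ to a multiple of $\delta$, round each term to a multiple of $\delta$, and add modulo $4nA$, decoding into $[-2nA,2nA)$. This takes $O(\log(nA/\delta))$ bits of memory and of note. If the exact average has error $\Delta$, the decoded average has error at most $3(\Delta+\delta)$, because wrapping occurs only when the error is already at least $A$. We call this *accumulating to precision $\delta$*.

We also use Stirling's bounds on the volume $\omega$ of the unit ball, in which $\pi$ is the number:

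$$(2\sqrt d)^{-1}(2\pi e/d)^{d/2}\le\omega\le(2\pi e/d)^{d/2}. \tag{8}$$

**Theorem 3 (Actor–Critic with Bounded Memory).** Let $0<\epsilon\le\eta\le1/2$ and $L=\lceil\log_2(d/\eta)\rceil$. There is an on-policy learner of size

$$d\log_2(1/\eta)+O\big(d+l\log(n/\eta)\big)$$

that trains a critic for $O(dL^2)$ episodes and, after $n$ more, has mean-squared error at most $C\eta^2\operatorname{tr}F/n$ for all $|w|\le1$ and $|r|\le\epsilon$.

**Proof:** Put $\delta=\eta/\sqrt d$. The critic is a point $\hat w$ of $\delta\mathbb Z^d$ with $|\hat w|\le2$, initially $0$. By (8) there are at most $(10/\eta)^d$ such points. Divide the coordinates into $k=\min(d,L)$ blocks of nearly equal size.

In each round, choose a block uniformly at random. For each $i$ in the block, accumulate the average of $x_i(R-\hat w^Tx)$ over $108d$ episodes to precision $\delta$. This takes $O(d+L)$ bits in all. Add the result to $\hat w_i$ and round to the lattice. If now $|\hat w|>2$, reset $\hat w$ to $0$, which only reduces $|w-\hat w|$.

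Write $e=w-\hat w$. Each term has mean $e_i\in[-3,3]$ and second moment at most $3|e|^2+\eta^2$. An updated coordinate therefore has mean-squared error at most

$$18\,\frac{3|e|^2+\eta^2}{108d}+32\delta^2\le\frac{|e|^2/2+33\eta^2}{d}.$$

Each coordinate is updated with probability $1/k$, so

$$E\big[|e_{\rm new}|^2\,\big|\,e\big]\le\Big(1-\frac1{2k}\Big)|e|^2+\frac{33\eta^2}{k}.$$

After $\lceil4k\ln(1/\eta)\rceil$ rounds, $E|e|^2\le67\eta^2$.

Now freeze $\hat w$, and for each $i$ accumulate $\psi_i(R-\hat w^Tx)$ to precision $\eta\sqrt{F_{ii}/n}$. Given $\hat w$, these terms are independent. Their mean is $(\nabla\rho)_i$, which has magnitude at most $\sqrt{F_{ii}}$, and their second moment is at most $F_{ii}(|e|^2+\eta^2)$. Summing the errors over $i$ gives the result. Q.E.D.

The two theorems match. Let $Cd\le M\le d^2/4$ and $\epsilon=2^{-M/d}$. Let $n$ exceed $\kappa$ and the length of critic training, with $l\log(n/\epsilon)=O(d)$. Then the best worst-case error at size $M$ is

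$$4^{-M/d}\,\frac{\operatorname{tr}F}{n}$$

to within a factor $C(1+M/d)$. If only the memory $m$ is counted, the upper bound is unchanged and the lower bound applies with $M=2m$. We do not close this factor of two.

## 3 Application to Nonlinear Critics and to Learning without Values

The proof of Theorem 1 uses linearity only through one Fourier estimate. Apart from the exact constant, the results therefore extend to other approximators. The natural condition is that the tangent features $\partial v_w(x)/\partial w$ vary in $d$ independent directions as $x$ varies.

**Theorem 4 (Nonlinear Critics).** Let $x$ have a bounded density with compact support $X\subset\mathbb R^{d'}$, and let $v_w(x)$ be infinitely differentiable in $(w,x)\in\mathbb R^d\times\mathbb R^{d'}$, with $d\ge10$. Suppose that, at some $w_0$, the matrix $\partial^2v/\partial w\,\partial x$ has rank $d$ for all $x\in X$. Replace the unit ball by a sufficiently small ball about $w_0$. Then (3), (4) and (7) hold with

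$$J(M)\le C_v\,4^{M/(d-2)},$$

where $C_v$ depends only on $v$, the ball and the density.

Conversely, for $\epsilon\le\eta\le1/2$, an on-policy learner of size $d\log_2(1/\eta)+C_v+O(l\log(n/\eta))$ attains error $C_v\eta^2\operatorname{tr}F/n$ after a training period whose length does not depend on $n$.

**Proof:** Hörmander (1973) proved the following. If $\phi$ is smooth and real on $\mathbb R^d\times\mathbb R^d$, and its mixed Hessian is nonsingular on the support of a smooth compactly supported $a$, then the operator

$$h\mapsto\int e^{i\xi\phi(w,x)}a(w,x)h(x)\,dx$$

has norm $O(|\xi|^{-d/2})$ on $L^2$. The constant is uniform over compact smooth families.

Cover $X$ by finitely many open sets, on each of which one $d\times d$ minor is nonzero for all $w$ near $w_0$. Take a partition of unity, apply Hörmander's bound with the other $d'-d$ coordinates frozen, and integrate over those coordinates. Since the density of $x$ is bounded, for $0\le g\le1$ we obtain

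$$E_w\big|E_x[g(x)e^{i\xi v_w(x)}]\big|^2\le C_v|\xi|^{-d}E_xg .$$

Summing over the at most $2^M$ functions in a partition gives condition (9) of the appendix, with $\beta=d/2$ and $K_*^d=C_v2^M$. Lemma 2 and the last step of the appendix then give (3) and (4). The proof of (7) is unchanged.

For the converse, choose $N\le C_v\eta^{-d}$ candidates $\hat w$ such that every $v_w$ is uniformly within $\eta$ of some $v_{\hat w}$. Test them in turn, each for $\lceil\eta^{-2}\ln(N/\eta^2)\rceil$ episodes, and store the first for which $|R-v_{\hat w}(x)|\le2\eta$ throughout. Some candidate always passes. By a union bound, the chance of storing one that violates this inequality with probability above $\eta^2$ is at most $\eta^2$. As $v$ is bounded, $E(v_w-v_{\hat w})^2\le C_v\eta^2$. Finish as in Theorem 3. Q.E.D.

The rank condition holds, for example, for the output weights of a smooth network whose last hidden layer has a Jacobian of rank $d$ on $X$.

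It is tempting to conclude that a fast learner must in effect learn the value function. This is false. The next method spends its storage on the contexts it has seen, weighting the episodes so that their baselines cancel. It is an online form of covariate balancing (Athey, Imbens and Wager, 2018), with an update like the self-balancing walk of Alweiss, Liu and Sawhney (2021). We return to the linear case.

**Theorem 5 (Variance Reduction without Values).** There is an on-policy estimator that, for all $|w|\le1$ and $|r|\le\epsilon \le 1/2$, has mean-squared error at most

$$C\Big(\epsilon^2+\frac{d^2}{n}\Big)\frac{\operatorname{tr}F}{n}.$$

It stores $l$ real vectors in $\mathbb R^d$ that do not depend on the returns, and $O(l\log(n/\epsilon))$ further bits. If $w$ is uniform in the unit ball, $d\to\infty$ and $l\log(n/\epsilon)=o(d)$, then every estimate $\hat w$ computed from its storage at any one time has $E|w-\hat w|^2\ge1-o(1)$.

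**Proof:** For each coordinate $i$, start from $u_0=0$, put $\alpha=1/(d+2)$, and set

$$c_t=\psi_i(\tau_t)-\alpha\,u_{t-1}^Tx_t,\qquad u_t=u_{t-1}+c_tx_t .$$

Accumulate the average of $c_tR_t$ to precision $\epsilon\sqrt{F_{ii}/n}$. Gaussian moments give $E|u_t|^2=(1-\alpha)E|u_{t-1}|^2+dF_{ii}$. Hence $E|u_t|^2\le d(d+2)F_{ii}$ and $Ec_t^2\le2F_{ii}$. Now

$$\sum_{t\le n}c_tR_t=w^Tu_n+\sum_{t\le n}c_tr(\tau_t),$$

and each $c_tr(\tau_t)$ has conditional mean $(\nabla\rho)_i$ given the past. The exact average thus has mean-squared error at most $2d(d+2)F_{ii}/n^2+4\epsilon^2F_{ii}/n$, which gives the first claim.

The vectors $u_t$ are independent of $w$, so the storage contains only $B=o(d)$ bits of information about $w$. The Gaussian maximizes entropy for a given second moment. Together with (8) this gives

$$E|w-\hat w|^2\ge\frac{d}{2\pi e}\,\omega^{2/d}\,4^{-B/d}=1-o(1).$$

Q.E.D.

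For $n\ge d^2/\epsilon^2$, this method matches the error $\epsilon^2\operatorname{tr}F/n$ guaranteed by a perfect baseline, up to a constant. Yet what it stores predicts $v_w$ essentially no better than the zero function does.

## 4 Policy Improvement with Bounded Memory

So far we have held the policy fixed. Inequality (4) also limits learners that explore as they please, and here the gap can be exponential even at constant accuracy.

Consider a task of $d$ steps with actions $a_t\in\{-1,1\}$. One unknown sequence $a^*$ earns a unit reward, and there is a faint reward for partial agreement with it:

$$r(a)=\mathbf 1[a=a^*]+2^{-d}\,\frac{a^Ta^*}{d}.$$

The return is given by (2). A policy's expected return is within $2^{-d}$ of its probability of playing $a^*$. The optimal policy takes only $d$ bits to describe.

**Theorem 6 (Exponential Separation).** For all large $d$:

(a) An actor–critic learner of size $O(d^2)$ outputs $a^*$ with probability at least $0.9$ after $O(d^3)$ episodes, for every $w$ and $a^*$.

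(b) Any unrestricted learner of size at most $d^2/2$ whose output policy plays $a^*$ with probability at least $1/2$, for every $w$ and $a^*$, needs $\Omega(2^{3d/4})$ episodes. In particular, this applies to every algorithm with $d^2/4$ bits of memory.

**Proof:** (a) Use the Gibbs policy $\pi(a_t)\propto e^{\theta_ta_t}$ at $\theta=0$, so that $\psi=a$ and $\operatorname{tr}F=d$. Run the learner of Theorem 3 with $\epsilon=\eta=2^{-d}$, and output the signs of $\hat G$. This is the limit of a long gradient step.

First omit the unit reward. The gradient is then $\epsilon a^*/d$, and a wrong sign entails squared error at least $\epsilon^2/d^2$. By Markov's inequality this has probability at most $Cd^3/n$, which is below $0.05$ for a suitable $n=O(d^3)$. Restoring the unit reward changes the run with probability $O(d^32^{-d})$.

(b) Draw $w$ and $a^*$ uniformly. First omit the faint reward. Until $a^*$ is played, the run coincides with one in which $r=0$, and that run is independent of $a^*$. Hence the output policy plays $a^*$ with probability at most $(n+1)2^{-d}$.

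By (4), and (5) with $\beta=5$, restoring the faint reward changes the distribution of the memory by

$$E_wD^2\le Cn\,4^{\frac54\cdot\frac d2}\,2^{-2d}=Cn\,2^{-3d/4}.$$

Total variation distance is at most $D$. The success probability is therefore at most $(n+1)2^{-d}+C\sqrt{n2^{-3d/4}}$. Q.E.D.

Our lower bounds are worst-case statements, and they extend to any class of MDPs that contains these tasks. The matching upper bounds are proved only for returns of the form (2). All the lower bounds require fresh contexts. Two episodes from the same context reveal $r(\tau)-r(\tau')$ exactly, so methods that compare such episodes (e.g., Shao et al., 2024) use resets to obtain what would otherwise require memory.

## Appendix: Proof of Theorem 1

We first show that $v_w(x)$ keeps a smooth distribution when one conditions on a few bits about $x$, even if those bits are chosen using a few bits about $w$. We then bound the Fisher information of that distribution and sum over episodes. Throughout, $\pi$ denotes the number.

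A *partition* is a family of measurable functions $g_{zy}(x)\ge0$, indexed by a product set of at most $2^M$ pairs, with $\sum_yg_{zy}=1$ for each $z$. Define

$$\mu_{zy}=E_xg_{zy},\qquad \hat f_{zy}(\xi)=E_x\big[g_{zy}(x)e^{i\xi v_w(x)}\big],\qquad \Psi(w,\xi)=\max_z\sum_y\frac{|\hat f_{zy}(\xi)|^2}{\mu_{zy}},$$

with $0/0=0$. Put $\Lambda=(2\sqrt d\,2^M)^{1/d}$.

**Lemma 1.** For every partition, $\xi\ne0$ and $0<\beta<d/2$,

$$E_w\Psi(w,\xi)\le e^{2\beta^2/d}\left(\frac{\beta\Lambda^2}{e\,\xi^2}\right)^{\beta}.$$

**Proof:** Let $q=d/\beta>2$, $1/p=1-1/q$ and $1/p_1=1-2/q$. For $\tilde h(\zeta)=\int h(x)e^{i\zeta^Tx}dx$, Beckner's (1975) inequality states that

$$\|\tilde h\|_q\le(2\pi)^{d/q}\big(p^{1/p}/q^{1/q}\big)^{d/2}\|h\|_p .$$

Since $p^{1/p}\le e^{1/q}$ and $\|h\|_p^2\le\|h\|_1\|h\|_{p_1}$, it follows that

$$\|\tilde h\|_q^2\le(4\pi^2e/q)^\beta\,\|h\|_1\|h\|_{p_1}.$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and take $h=\gamma g_{zy}$. Then $\|h\|_1=\mu_{zy}$ and $\hat f_{zy}(\xi)=\tilde h(\xi w)$. Also $E_w|\tilde h(\xi w)|^q\le\|\tilde h\|_q^q/(\omega|\xi|^d)$. Thus

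$$\left\|\frac{|\hat f_{zy}(\xi)|^2}{\mu_{zy}}\right\|_{L^{q/2}(w)}\le\omega^{-2/q}\left(\frac{4\pi^2e}{q\,\xi^2}\right)^\beta\|\gamma g_{zy}\|_{p_1}.$$

Suppose $y$ takes $N_y$ values and $z$ takes $N_z$ values. Hölder's inequality and $\sum_yg_{zy}^{p_1}\le1$ give $\sum_y\|\gamma g_{zy}\|_{p_1}\le N_y^{2/q}\|\gamma\|_{p_1}$. Taking the maximum over $z$ multiplies the $L^{q/2}$ bound by at most $N_z^{2/q}$. Finally,

$$\|\gamma\|_{p_1}=(2\pi)^{-\beta}(1-2/q)^{\frac d2(1-2/q)}\le(2\pi)^{-\beta}e^{-\beta+2\beta^2/d}.$$

Therefore

$$E_w\Psi\le(2^M/\omega)^{2\beta/d}\left(\frac{2\pi}{q\xi^2}\right)^\beta e^{2\beta^2/d},$$

and (8) completes the proof. Q.E.D.

In particular, for $5\le\beta<d/2$ and $K_*=\sqrt\beta\,\Lambda$, every partition satisfies

$$E_w\Psi(w,\xi)\le(K_*/|\xi|)^{2\beta}. \tag{9}$$

By the Cauchy–Schwarz inequality, (9) implies

$$E_w\max_z\sum_y|\hat f_{zy}(\xi)|\le\min\{1,(K_*/|\xi|)^\beta\}. \tag{10}$$

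Hence, for almost every $w$, each $\hat f_{zy}$ is the Fourier transform of a nonnegative function $f_{zy}$ with two bounded continuous derivatives. For each $z$, the sum $\sum_yf_{zy}$ is the density of $v_w(x)$. Define

$$j(w,u)=\max_z\sum_y\frac{f_{zy}'(u)^2}{f_{zy}(u)},\qquad J(M)=\sup\int E_w\,j(w,u)\,du .$$

The supremum allows a different partition for each $u$, chosen measurably. This freedom is needed because the note may depend on the return.

**Lemma 2.** If (9) holds for all partitions, with $\beta\ge5$ and $K_*\ge1$, then

$$J(M)\le CK_*^{2\beta/(\beta-1)}\,E(1+|v_w(x)|)^3 .$$

**Proof:** We use a local form of an inequality of Glaeser (1963). Let $f\ge0$, let $K>0$, and let $A$ be the supremum of $|f''|$ within distance $1/K$ of $u$. Taylor's theorem gives $|f'(u)|\le f(u)/h+Ah/2$ for $0<h\le1/K$. Choosing $h=\min\{\sqrt{2f(u)/A},1/K\}$ yields

$$\frac{f'(u)^2}{f(u)}\le\max\{2A,\ 4K^2f(u)\}. \tag{11}$$

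Letting $K\to0$ also gives $f'^2/f\le2\sup|f''|$.

Fix a Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Split $f$ into its convolution with $K\chi(K\,\cdot)$ and a remainder, which contains only frequencies $|\xi|>K$. Use the decay of $\chi$ and $\chi''$ for the first part and Fourier inversion for the second. Both $A$ and $K^2f(u)$ are then at most

$$CK^3\int\frac{f(t)\,dt}{(1+K|t-u|)^5}+\int_{|\xi|>K}\xi^2|\hat f(\xi)|\,d\xi .$$

Apply this to each $f_{zy}$, sum over $y$, and use (10) and (11):

$$E_wj(w,u)\le CK^3\,E\big(1+K|v_w(x)-u|\big)^{-5}+CK^3(K_*/K)^\beta. \tag{12}$$

Take $K=K_0(1+|u|)$ with $K_0=K_*^{\beta/(\beta-1)}\ge1$. The second term becomes $CK_0^2(1+|u|)^{3-\beta}$, whose integral is at most $CK_0^2$. For the first term, $1+|u|\le(1+|v|)(1+K_0|v-u|)$ gives

$$K^3(1+K|v-u|)^{-5}\le K_0^3(1+|v|)^3(1+K_0|v-u|)^{-2}.$$

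The integral of the right side over $u$ is $2K_0^2(1+|v|)^3$. Q.E.D.

Substituting $K_*=\sqrt\beta\,\Lambda$ proves (5), because $\beta^{1/(\beta-1)}$ and $(2\sqrt d)^{1/d}$ are bounded.

**Lemma 3.** If $d\to\infty$ and $M/d\to0$, then $J(M)\le1+o(1)$.

**Proof:** Here $\Lambda\to1$, so eventually (9) holds with $\beta=5$ and $K_*=2\sqrt5$. Since $\Pr(|v_w(x)|>|u|/2)\le2e^{-u^2/8}$, the bound (12) is at most $C(1+|u|)^{-2}$, uniformly in $d$ and in the partition. Let $\varphi$ be the standard normal density. By dominated convergence, it suffices to show that $E_wj(w,u)\to u^2\varphi(u)$ for each fixed $u$ and every sequence of partitions, since $\int u^2\varphi(u)\,du=1$.

Draw $w$, let $z$ be the first index attaining the maximum in $j(w,u)$, and draw $y$ with probabilities $\mu_{zy}$. Then $f=f_{zy}/\mu_{zy}$ is a random probability density, and $E_wj(w,u)=E[f'(u)^2/f(u)]$. For fixed $\xi\ne0$, summing over $y$ gives

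$$E\hat f(\xi)=E_we^{-\xi^2|w|^2/2}\ge e^{-\xi^2/2}.$$

On the other hand, Lemma 1 with $\beta=\xi^2$ gives

$$E|\hat f(\xi)|^2\le E_w\Psi(w,\xi)\le e^{-\xi^2}\Lambda^{2\xi^2}e^{2\xi^4/d}\longrightarrow e^{-\xi^2}.$$

Together these imply $E|\hat f(\xi)-e^{-\xi^2/2}|^2\to0$. Using (10) for domination, we obtain

$$E\int(1+\xi^2)\,\big|\hat f(\xi)-e^{-\xi^2/2}\big|\,d\xi\longrightarrow0 .$$

Thus $f$, $f'$ and $f''$ converge to $\varphi$, $\varphi'$ and $\varphi''$ in expected supremum norm. It follows that $f'(u)^2/f(u)\to u^2\varphi(u)$ in probability. This ratio is bounded by $2\sup|f''|$, which is uniformly integrable, so its expectation converges too. Q.E.D.

It remains to prove (3) and (4). This step uses only the decay (9).

Consider one episode of an unrestricted learner, and let the label $y$ now include the trajectory $\tau$ as well as the note. Set

$$g_{zy}(x,R)=\Pr(\tau\mid z,x)\,\Pr(\text{note}\mid z,x,\tau,R).$$

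For each $R$ this is a partition with at most $2^M|\mathcal T|$ pairs. Call its densities $f^R_{zy}$. We claim that, for each $r$ and almost every $w$, the pair $(y,R)$ has density

$$f^R_{zy}\big(R-r(\tau)\big) \tag{13}$$

given $z$. To see this, fix a number $b$, a measurable set $W$ of weights, and a bounded interval $I$. For bounded measurable $g(x,R)$, let $f^R$ be the inverse Fourier transform of $E_x[g(x,R)e^{i\xi v_w(x)}]$. Consider the identity

$$E\big[\mathbf 1_W(w)\,\mathbf 1_I(v_w(x)+b)\,g(x,v_w(x)+b)\big]=E_w\Big[\mathbf 1_W(w)\int_If^R(R-b)\,dR\Big].$$

It holds when $g$ is a function of $x$ times a function of $R$. Both sides are linear in $g$. Both are continuous under bounded pointwise limits, the right side by (10) and dominated convergence. By the monotone class theorem the identity holds for all $g$, which proves the claim.

Let $D_z^2$ be the squared $L^2$ distance between the square roots of (13) under $r$ and under $r'$. Each $\sqrt{f^R_{zy}}$ is Lipschitz, with squared derivative $f'^2/(4f)$ almost everywhere. Integrate this derivative along $r_\lambda=r+\lambda(r'-r)$, apply the Cauchy–Schwarz inequality, and substitute $u=R-r_\lambda(\tau)$ separately for each $y$. This gives

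$$\max_zD_z^2\le\frac14\max_\tau(r-r')^2\int_0^1\!\!\int j_\lambda(w,u)\,du\,d\lambda .$$

Here $j_\lambda(w,u)$ is computed from the functions $g_{zy}(x,u+r_\lambda(\tau))$. These again form a partition, as one sees by summing first over the note and then over $\tau$. Therefore

$$E_w\max_zD_z^2\le\tfrac14\,J(M+\log_2|\mathcal T|)\max_\tau(r-r')^2 .$$

For an on-policy learner, $\tau$ is independent of $(z,x)$. Apply the same argument conditionally on each $\tau$, with $y$ consisting of the note alone, and average over $\tau$. This gives

$$E_w\max_zD_z^2\le\tfrac14\,J(M)\,E_\pi(r-r')^2 .$$

Finally, let $P_t$ and $P_t'$ be the distributions of the memory after $t$ episodes under $r$ and $r'$, for the same $w$. The next memory is produced from $(z,y,\tau,R)$ by a rule that does not depend on the reward function, and such processing cannot increase $D^2$. Hence

$$D^2(P_{t+1},P'_{t+1})\le D^2(P_t,P_t')+\sum_z\sqrt{P_t(z)P_t'(z)}\,D_z^2\le D^2(P_t,P_t')+\max_zD_z^2 .$$

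Summing over the $n$ episodes and averaging over $w$ gives (3) and (4). Q.E.D.
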